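\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Learning Unknown Operators from Rewards:\\ A Coherence Threshold for Order-Sensitive Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In quantum and rigid-body control, $K$ actions transform a hidden
$d$-dimensional state by non-commuting linear maps. We study the case in which
the maps, the initial state and the reward observable are all unknown, and only
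noisy scalar rewards are seen. In general this takes exponentially many
episodes, and existing polynomial guarantees assume observability or a supplied
set of informative experiments. We show that unitary dynamics need neither
assumption. A polynomial-time algorithm, whose experiments are built from
uniformly random action sequences, predicts the value of \emph{every} plan of
length at most $H$ to accuracy $\eps$, with no dependence on a spectral gap or a
condition number. The same holds for decohering dynamics whose coherence time is
at least $12KdH^2$, and the episodes have depth $\tilde O(KdH^2)$. This threshold
is sharp in $K$, $d$ and $H$ up to logarithmic factors: below it, in depth or in
coherence time, every adaptive learner needs superpolynomially many episodes. For
unitary gates on $\mathbb C^N$, least squares on random sequences yields an
$\eps$-optimal plan from $\tilde O(KN^4/\eps^2)$ episodes, a number logarithmic
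in $H$. For fixed $K$ and long horizons this is optimal up to logarithmic
factors, even among learners that are given the gates and the observable. The
sample guarantee extends, with polynomial bounds, to closed-loop control with a
stochastic observable state. The upper bounds rest on a Tur\'an-type inequality
for products of non-commuting matrices.
\end{abstract}

\section{Introduction}\label{sec:intro}

Reinforcement learning (RL) with a hidden state is exponentially hard in the
worst case \citep{kal2016}. In quantum control, attitude control and
manipulation, however, the hidden state moves in a special way: each action
applies a unitary or orthogonal operator, and the reward is linear in the result.
\citet{das2026} formalised this as an operator-latent decision process (OLDP) and
developed Bellman recursions for it. Their guarantees require the operators to be
known, and their experiments attribute much of the method's early advantage to
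that knowledge. They leave open the case of unknown operators, and they set aside
the case of a latent that must be inferred from rewards. We treat both at once,
and determine how nearly reversible the dynamics must be for polynomial learning
to be possible.

\paragraph{A simple example of the problem.}
A combination lock opens after one secret sequence of $H$ actions, and any
mistake sends it to a dead state. Finding the sequence takes about $K^H$
attempts. If each action permutes the states, there can be no dead state, and a
sufficiently long random sequence opens the lock. This argument uses the cover
time of a finite graph. It does not apply to rotations, which reach infinitely
many states, may mix arbitrarily slowly, and may leave some directions almost
invisible in the reward. Suppose, for instance, that two actions turn a dial by
$\pm1/H$ radians. A plan moves the dial by one radian in $H$ steps, while random
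actions need about $H^2$. We prove that this diffusive delay, multiplied by $Kd$,
is the worst that any reversible linear system can do, and that it is nearly
attained.

The main tool is an inequality. Let $f(w)$ be the expected reward after the action
word $w$, and let $u$ be a uniformly random word of geometric length with mean
about $12KdH^2$. If no action has an eigenvalue far inside the unit circle, then
\begin{equation}\label{eq:turan}
  \max_{|w|\le H}f(w)^2\;\le\;9d\;\E\,f(u)^2 .
\end{equation}
The difference of two models is again a model. Hence a model that fits random
words on average is accurate on each of the $K^H$ plans.

\paragraph{Scope.}
The operators do not depend on time, and an exploratory episode may be longer
than the planning horizon $H$. Theorem~\ref{thm:lower} shows that the extra
length is unavoidable. We use only the last reward of an episode, so that reward
may come from a destructive single-shot measurement. The goal is to predict and
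to control; the operators themselves need not be identifiable. The paper is
theoretical and reports no experiments.

\paragraph{Relation to prior work.}
The closest results are those of \citet{huang2022} on quantum devices whose
operations are all unknown. They prove that universal gate sets can be learned
from finitely many experiments (their Theorem~2), that predicting all sequences
of general channels takes exponentially many (Theorem~3), and that polynomially
many suffice once spanning sets of states and measurements have been found
(Theorem~4). They conclude that such sets cannot be found efficiently in the worst
case. Gate set tomography likewise starts from informationally complete
``fiducial'' sequences \citep{nielsen2021}; fits to random sequences have been
studied numerically \citep{brieger2023}. We prove that above the threshold random
sequences can always serve as fiducials.

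Guarantees for partially observed RL assume that observations reveal the latent
distribution, both classically \citep{liu2022,golowich2022} and for quantum
memories \citep{lumbreras2026}, or assume calibrated diagnostics
\citep{zhang2026}. Out-of-distribution bounds for unitary learning depend on the
expressivity of a given input ensemble \citep{favre2026}. Weighted automata can be
learned from exact values and counterexamples \citep{beimel2000}, and quantum
automata from an oracle that returns the state vector \citep{qiu2024}.
\citet{liumoitra2025} learn low-rank sequence distributions from conditional
queries with no conditioning assumption. Their guarantee is in total variation,
so it concerns typical sequences, whereas control needs the best one. The idea
that reversibility makes random exploration effective is due, for finite
permutation automata, to \citet{rivest1994}; see \citet{ron1997} for noisy outputs.

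Our polynomial-time algorithm is the classical spectral method
\citep{ho1966,hsu2012,balle2014}; the sampling design and the analysis are new.
The usual analysis depends on the smallest non-zero singular value of a Hankel
matrix, and discarding small singular values can in general cause large errors
\citep{kulesza2014}. For $K=1$ the function $f$ is an exponential sum, and bounds
like~\eqref{eq:turan} belong to the theory of \citet{turan1984} and
\citet{borwein2000}. \citet{chen2016} use such bounds for Fourier interpolation
without a frequency gap. The factor $d$ and the use of log-determinants are
familiar from optimal design \citep{kiefer1960}, where the design depends on the
unknown model.

\paragraph{Contributions.}
(1) Inequality~\eqref{eq:turan} for arbitrary non-commuting matrices
(Theorem~\ref{thm:turan}).
(2) A non-adaptive polynomial-time algorithm that evaluates every plan
(Theorem~\ref{thm:spectral}).
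(3) A sample bound that is logarithmic in the horizon (Theorem~\ref{thm:ls}), with
a matching lower bound for unitary gates (Proposition~\ref{prop:samples}).
(4) A polynomial sample bound for closed-loop control of OLDPs with unknown
operators (Theorem~\ref{thm:oldp}).
(5) A lower bound that places the threshold in depth and in coherence time at
$\tilde\Theta(KdH^2)$ (Theorem~\ref{thm:lower}, Corollary~\ref{cor:threshold}).

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\nrm\cdot$ for the Euclidean and operator norms and $\preceq$ for the
L\"owner order. Logarithms are natural, $\tilde O$ hides factors logarithmic in
the parameters, and $\eps,\delta\in(0,1/2]$.

\begin{definition}[Latent model]\label{def:model}
A model of dimension $d$ consists of $x,y\in\R^d$ and a matrix
$A_a\in\R^{d\times d}$ for each of $K$ actions. For a word $w=a_1\cdots a_t$ put
\[
  A_w=A_{a_t}\cdots A_{a_1},\qquad x_w=A_wx,\qquad y_w=A_w^\top y,\qquad f(w)=y^\top A_wx .
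\]
The model is \emph{$B$-bounded} ($B\ge1$) if $\nrm{A_w},\nrm{x_w},\nrm{y_w}\le B$
and $|f(w)|\le1$ for all $w$. It has \emph{coherence time at least $T$} if every
eigenvalue of every $A_a$ has modulus at least $e^{-1/T}$.
\end{definition}

\paragraph{Examples.}
A \emph{quantum model} on $\mathbb C^N$ has a density matrix $\rho$, channels
$\mathcal K_a$, an observable $W$ with $\nrm W\le1$, and
$f(w)=\Tr(W\mathcal K_w(\rho))$. On Hermitian matrices with the Frobenius inner
product, it has $d=N^2$ and $B=\sqrt N$, because channels contract the trace norm.
Unitary gates give the conjugation picture of \citet{das2026} and have infinite
coherence time. Unitary gates followed by depolarisation with probability
$1-e^{-1/T}$ have coherence time $T$. Their multiplicative picture with orthogonal
actions has $d=N^2$ and infinite coherence time.

\paragraph{Episodes.}
The learner knows $K$, $d$, $B$ and $H$. In an episode it chooses a word $w$, of
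\emph{depth} $|w|$, and receives a reward in $[-1,1]$ with mean $f(w)$,
independent of the past given $w$. A \emph{plan} is a word of length at most $H$.
It is $\eps$-optimal if its value $f(w)$ is within $\eps$ of the best plan's. An
estimate $\hat f$ is \emph{$\eps$-accurate} if $|\hat f(w)-f(w)|\le\eps$ for every
plan. Any plan that maximises an $\eps$-accurate estimate is $2\eps$-optimal.

\paragraph{Random words.}
For $L\ge2$ put $p=1/L$ and $\gamma=1-p$. Before each step, stop with probability
$p$, and otherwise play a uniformly random action. The resulting word has law
$\mu_L(u)=p(\gamma/K)^{|u|}$, and $\Pr(|u|>\ell)\le e^{-\ell/L}$.

\section{Learning Operators from Random Actions}\label{sec:upper}

\subsection{Random words cover every plan}

\begin{theorem}[Non-commutative Tur\'an inequality]\label{thm:turan}
Consider a model with $\sup_w\nrm{x_w}<\infty$ and coherence time at least
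$L\ge2$, and let $\Sigma=\E_{u\sim\mu_L}x_ux_u^\top$. Then
\[
  xx^\top\preceq3d\,\Sigma,\qquad
  A_a\Sigma A_a^\top\preceq e^{\sqrt{12Kd/L}}\;\Sigma\quad\text{for every }a .
\]
If $L\ge12KdH^2$, then $x_wx_w^\top\preceq9d\,\Sigma$ for every plan $w$,
and~\eqref{eq:turan} holds.
\end{theorem}

The matrix $\Sigma$ may be arbitrarily ill-conditioned. The theorem says that a
direction which random words barely reach is barely reached by any plan. The
reason is a volume constraint. Each action nearly preserves the volume of the
ellipsoid defined by $\Sigma$, and $\Sigma$ is nearly the average of its $K$
images. Averaging unequal ellipsoids gains volume, so each image must be close to
$\Sigma$. The order $d$ in~\eqref{eq:turan} is optimal: if every $A_a$ is the
cyclic shift and $x=y=e_1$, then $\max f=1$ and $\E f(u)^2\to1/d$ as $L\to\infty$.

\subsection{Polynomial time and few episodes}\label{sec:alg}

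The spectral algorithm draws $u_1,\dots,u_m,v_1,\dots,v_m$ independently from
$\mu_L$. By repeating episodes it forms estimates $\hat F,\hat F_a,\hat g,\hat h$
of
\begin{equation}\label{eq:hankel}
  F_{ji}=\frac{f(u_iv_j)}m,\qquad (F_a)_{ji}=\frac{f(u_iav_j)}m,\qquad
  g_j=\frac{f(v_j)}{\sqrt m},\qquad h_i=\frac{f(u_i)}{\sqrt m}.
\end{equation}
Let $USV^\top$ be the part of the singular value decomposition (SVD) of $\hat F$
with singular values at least $\sigma=\eps/(250dH)$. The output is the model
\begin{equation}\label{eq:output}
  \hat x=U^\top\hat g,\qquad \hat A_a=U^\top\hat F_aVS^{-1},\qquad
  \hat y^\top=\hat h^\top VS^{-1}.
\end{equation}

\begin{theorem}[Every plan in polynomial time]\label{thm:spectral}
Let the unknown model be $B$-bounded with coherence time at least $L=12KdH^2$. With
the sample sizes of Appendix~\ref{app:spectral}, the model~\eqref{eq:output} has
dimension at most $d$ and is $\eps$-accurate, with probability at least $1-\delta$.
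The algorithm is non-adaptive and uses one SVD. The size $m$, the number of
episodes and the number of arithmetic operations are polynomial in
$K,d,B,H,1/\eps$ and $\log(1/\delta)$. Each episode has depth
$O\bigl(KdH^2\log\frac{KdBH}{\eps\delta}\bigr)$.
\end{theorem}

In particular, every unitary gate set on $\mathbb C^N$, with any initial state and
observable, is learnable in time polynomial in $K,N,H$ and $1/\eps$. The gates need
not be universal or closed under inverses. The required coherence time does not
depend on $\eps$, so weak noise is learned to any accuracy along with the gates.

Least squares uses far fewer episodes, at the price of a search over models.

\begin{theorem}[Episodes logarithmic in the horizon]\label{thm:ls}
Let the unknown model be $B$-bounded with coherence time at least $L=24KdH^2$. Play
$n$ independent words from $\mu_L$, once each, and fit the rewards by least squares
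over a finite net of such models. The fit is $\eps$-accurate with probability at
least $1-\delta$ for
\[
  n=O\Bigl(\frac{d\,q}{\eps^2}\,\log\frac{KdBH}{\eps\delta}\Bigr),\qquad q=Kd^2+2d,
\]
using depth at most $L\log(2n/\delta)$. For quantum models known to be unitary one
may take $q=(2K+2)N^2$, which gives $n=\tilde O(KN^4/\eps^2)$.
\end{theorem}

\subsection{Control with an observable state}

An OLDP also has an observable state in a finite set $\mathcal S$, which starts at
$s_0$ and moves by an unknown kernel $P(s'\mid s,a)$ that does not depend on the
latent. After the action word $u$, playing $a$ in state $s$ gives a reward in
$[-1,1]$ with mean $f_{s,a}(u)=y_{s,a}^\top x_u$. In the notation of
\citet{das2026}, $y_{s,a}$ represents $\mathcal K_a^\dagger(R(s,a))$. We assume
that each $(x,y_{s,a},\{A_b\})$ is $B$-bounded. A policy $\pi$ may depend on the
whole history of states and actions. That history determines the latent, so
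latent-aware policies are included. The value is
$V^\pi=\E^\pi[\frac1H\sum_{t<H}r_t]$.

Data come from a stationary behaviour policy $\pi_b(a\mid s)$. An episode draws $t$
with probability $p\gamma^t$, runs for $t+1$ steps, and records the first $t$
actions together with $(s_t,a_t,r_t,s_{t+1})$. Let $\nu(s,a)$ be the law of
$(s_t,a_t)$.

\begin{theorem}[Covering the observable state suffices]\label{thm:oldp}
There is a universal constant $C$ with the following property. Suppose that
$\nu(s,a)\ge\nu_0$ for all $(s,a)$, that the coherence time is at least $L$, and
that $L\ge C\,dH^2\log(dB/\eps)/(\nu_0\eps)$. Then
\[
  n=\tilde O\Bigl(\frac{Kd^2(d+|\mathcal S|)+|\mathcal S|H^2}{\nu_0\,\eps^2}\Bigr)
\]
episodes yield an OLDP whose values satisfy $|\hat V^\pi-V^\pi|\le\eps$ for all
policies $\pi$ simultaneously, with probability at least $1-\delta$. Its optimal
policy is therefore $2\eps$-optimal.
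\end{theorem}

The coverage condition involves only the observable chain. If that chain has
diameter $\Delta$, a behaviour policy determined by $P$ alone achieves
$\nu_0=1/(2|\mathcal S|K(\Delta+1))$ (Remark~\ref{rem:diam}).

\section{What Shallow Episodes Miss, and What Deep Ones Cost}\label{sec:lower}

One might expect an adaptive learner to avoid the diffusive factor $H^2$. It
cannot, because a system can hide its reward behind a chain of resonances and give
almost no signal until all of them have been crossed.

\begin{theorem}[Depth and coherence are necessary]\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $K\ge4$,
$k\ge6$, $J\ge8k$ and $H\ge Ck^3\log J$ be integers, and put
$\ell_0=cKJH^2/k^3$. Consider either $1$-bounded models of dimension $d=J$ or
quantum models with $N=J$. Any learner, adaptive or not, that returns a
$0.1$-optimal plan with probability at least $2/3$ needs at least $2^k$ episodes in
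each of the following cases:
(a) the actions are orthogonal (respectively unitary), and episodes have depth at
most $\ell_0$;
(b) the coherence time is only promised to be at least $\ell_0/k$, and the depth is
unrestricted.
\end{theorem}

Since $\ell_0\ge H$, part (a) covers the usual protocol in which episodes end at the
planning horizon. Taking $k=\lceil\log^2(KdH)\rceil$ and comparing with
Theorem~\ref{thm:spectral} gives the threshold.

\begin{corollary}[The threshold is $\tilde\Theta(KdH^2)$]\label{cor:threshold}
Let $\iota=\log(KdH)$, $K\ge4$, $d\ge16\iota^2$ and $H\ge C'\iota^7$, and consider
finding a $0.1$-optimal plan in $1$-bounded models. Coherence time $12KdH^2$ and
depth $O(KdH^2\iota)$ allow $\mathrm{poly}(K,d,H)$ episodes. Depth at most
$c'KdH^2/\iota^6$, or coherence time $c'KdH^2/\iota^8$, forces $2^{\iota^2}$
episodes. Here $c'$ and $C'$ are universal constants.
\end{corollary}

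Above the threshold, the sample bound for unitary gates is tight in $N$ and $\eps$.

\begin{proposition}[The rate $N^4/\eps^2$]\label{prop:samples}
Let $N$ be even and sufficiently large, $H\ge400N^4$ and $\eps\le1/48$. There are two
known unitary gates and a known observable such that, with only $\rho$ unknown,
finding an $\eps$-optimal plan with probability $2/3$ takes $\Omega(N^4/\eps^2)$
episodes. This holds for adaptive learners at any depth.
\end{proposition}

The rate is familiar from state tomography with few measurement outcomes
\citep{lowe2022}, and the proof is a standard information argument. With
Theorem~\ref{thm:ls} it shows that, for fixed $K$ and these horizons, not knowing
the gates and the observable costs only a logarithmic factor in the worst case.

\paragraph{What is and is not proved.}
(1) \emph{Computation.} Theorem~\ref{thm:spectral} learns and evaluates in polynomial
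time, with a large exponent. The fits in Theorems~\ref{thm:ls} and~\ref{thm:oldp}
are not claimed to be efficient. (2) \emph{Planning.} We do not optimise over plans
efficiently. That problem is NP-hard at inverse-polynomial accuracy even for known
permutation actions \citep{even1981}. (3) \emph{Sharpness.} The threshold is sharp in
the latent dimension $d$. For quantum models it is sharp in $K$ and $H$, and lies
between $\tilde\Omega(KNH^2)$ and $\tilde O(KN^2H^2)$.

\section{Conclusion}

Unknown non-commuting operators can be learned from scalar rewards, well enough to
evaluate every plan, whenever the latent stays coherent for about $KdH^2$ steps.
Random actions achieve this, and adaptive exploration lowers the requirement by at
most logarithmic factors. Three questions remain: the dependence of the quantum
threshold on $N$, an algorithm that is both efficient and sample-optimal, and
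feedback from measurements that disturb the latent during an episode.

\newpage
\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\noindent Appendix~\ref{app:upper} proves the upper bounds of
Section~\ref{sec:upper}, and Appendix~\ref{app:lower} proves the lower bounds of
Section~\ref{sec:lower}.

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

For positive definite $r\times r$ matrices $M$ and $C$, the log-determinant
divergence is
\[
  D(M\|C)=\Tr(C^{-1}M)-r-\log\det(C^{-1}M).
\]

\begin{lemma}\label{lem:div}
With $D=D(M\|C)$ we have $D\ge0$, $M\preceq e^{\sqrt{2D}}C$ and $M\preceq(2D+2)C$.
\end{lemma}
\begin{proof}
If $\lambda_i>0$ are the eigenvalues of $C^{-1/2}MC^{-1/2}$, then
$D=\sum_i(\lambda_i-1-\log\lambda_i)$. Each term is non-negative and at least
$\lambda_i/2-1$. For $\lambda_i\ge1$ it is also at least $\frac12\log^2\lambda_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:turan}}
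\begin{proof}
We may assume $x\ne0$. Conditioning on the last letter of $u$ gives
\begin{equation}\label{eq:lyap}
  \Sigma=p\,xx^\top+\frac\gamma K\sum_aA_a\Sigma A_a^\top .
\end{equation}
The range of $\Sigma$ is the span of all $x_u$. This subspace contains $x$ and is
invariant under every $A_a$, so we restrict to it and write $r\le d$ for its
dimension. Now $\Sigma$ is positive definite. The eigenvalues of a restriction are
eigenvalues of the original matrix, so $\log|\det A_a|\ge-rp$. With
$D_a=D(A_a\Sigma A_a^\top\|\Sigma)$,
\[
  \Tr(\Sigma^{-1}A_a\Sigma A_a^\top)=r+D_a+2\log|\det A_a|\;\ge\;r+D_a-2rp .
\]
Multiply~\eqref{eq:lyap} by $\Sigma^{-1}$ and take the trace. The left side becomes
$r$, so
\[
  p\,x^\top\Sigma^{-1}x+\frac\gamma K\sum_aD_a\;\le\;r-\gamma r+2\gamma rp\;\le\;3dp .
\]
All terms on the left are non-negative. Hence $x^\top\Sigma^{-1}x\le3d$, which is the
first claim. Since $\gamma\ge\frac12$, also $D_a\le6Kd/L$, and Lemma~\ref{lem:div}
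gives the second claim.

If $L\ge12KdH^2$, the factor in the second claim is at most $e^{1/H}$. For
$|w|\le H$, iterating it gives
$x_wx_w^\top\preceq3d\,A_w\Sigma A_w^\top\preceq3ed\,\Sigma\preceq9d\,\Sigma$.
Evaluating these quadratic forms at $y$ gives~\eqref{eq:turan}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spectral}}\label{app:spectral}

We need a case of the factorisation lemma of \citet{douglas1966}.

\begin{lemma}\label{lem:douglas}
If $MM^\top\preceq\alpha^2GG^\top+\beta^2I$ with $\alpha,\beta>0$, then $M=GC+E$
with $\nrm C\le\alpha$ and $\nrm E\le\beta$.
\end{lemma}
\begin{proof}
Let $Z=[\alpha G\;\;\beta I]$ and $Q=Z^\top(ZZ^\top)^{-1}M$. Then $M=ZQ$ and
$\nrm Q=\nrm{(ZZ^\top)^{-1/2}M}\le1$. Split $Q$ into its two blocks of rows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
\emph{Sample sizes.} Put $b=3\sqrt d$, $\xi=\sigma/(8H)$ and
$\lambda=\xi^2/(b^2B^4)$. Let $X$ and $Y$ be the $d\times m$ matrices with columns
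$x_{u_i}/\sqrt m$ and $y_{v_j}/\sqrt m$. Then
\[
  F=Y^\top X,\qquad F_a=Y^\top A_aX,\qquad g=Y^\top x,\qquad h=X^\top y,
\]
and $\nrm X,\nrm Y,\nrm{A_a^\top Y}\le B$. Let $\Sigma'=\E_{v\sim\mu_L}y_vy_v^\top$.
Take $m=O(B^4d^2\lambda^{-2}\log(d/\delta))$. Hoeffding's inequality, applied to each
entry at accuracy $\lambda/d$, gives with probability at least $1-\delta/3$
\begin{equation}\label{eq:cov}
  \nrm{XX^\top-\Sigma}\le\lambda,\qquad\nrm{YY^\top-\Sigma'}\le\lambda .
\end{equation}
The algorithm gives up if a sampled word is longer than $L\log(6m/\delta)$, which
has probability at most $\delta/3$. It plays each of the $O(Km^2)$ words
in~\eqref{eq:hankel} $O(\xi^{-2}\log(Km/\delta))$ times. With probability at least
$1-\delta/3$ every empirical mean is within $\xi$ of its expectation, and then
\begin{equation}\label{eq:noise}
  \nrm{\hat F-F},\ \nrm{\hat F_a-F_a},\ \nrm{\hat g-g},\ \nrm{\hat h-h}\ \le\ \xi .
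\end{equation}
These choices give the stated time, episodes and depth. Assume~\eqref{eq:cov}
and~\eqref{eq:noise} from now on. Since $F$ has rank at most $d$ and $\xi<\sigma$,
at most $d$ singular values are kept.

\emph{The random words span approximately.} Theorem~\ref{thm:turan}
and~\eqref{eq:cov} give $x_wx_w^\top\preceq b^2XX^\top+b^2\lambda I$ for $|w|\le H$.
By Lemma~\ref{lem:douglas},
\begin{equation}\label{eq:span}
  x_w=Xc_w+r_w,\qquad\nrm{c_w}\le b,\qquad\nrm{r_w}\le\xi/B^2 .
\end{equation}
The law $\mu_L$ is invariant under reversal of words. So Theorem~\ref{thm:turan} also
applies to $y$, the matrices $A_a^\top$, and $\Sigma'$. In the same way,
$y=Y\omega+r'$ with $\nrm\omega\le b$ and $\nrm{r'}\le\xi/B^2$. Moreover
\[
  A_a^\top YY^\top A_a\preceq e^{1/H}\Sigma'+B^2\lambda I\preceq e^{1/H}YY^\top+4B^2\lambda I .
\]
Hence $Y^\top A_a=\Gamma_aY^\top+E_a$ with $\nrm{\Gamma_a}\le e^{1/(2H)}$ and
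$\nrm{E_a}\le2B\sqrt\lambda\le\xi/B$. Multiplying the expressions for $Y^\top A_a$
and $y^\top$ by $X$ and using~\eqref{eq:noise},
\begin{equation}\label{eq:near}
  \nrm{\hat F_a-\Gamma_a\hat F}\le4\xi,\qquad
  \nrm{\hat h^\top-\omega^\top\hat F}\le2b\xi .
\end{equation}

\emph{Truncation is stable.} Put $\hat F^+=VS^{-1}U^\top$,
$\hat\Gamma_a=\hat F_a\hat F^+$ and $\hat\omega^\top=\hat h^\top\hat F^+$. The
matrices $\hat F\hat F^+$ and $I-\hat F^+\hat F$ are orthogonal projections, and
$\nrm{\hat F(I-\hat F^+\hat F)}\le\sigma$. So any matrix $G=\Gamma\hat F+E$ satisfies
\[
  \nrm{G\hat F^+}\le\nrm\Gamma+\nrm E/\sigma,\qquad
  \nrm{G\hat F^+\hat F-G}\le\sigma\nrm\Gamma+\nrm E .
\]
Apply this to the two relations in~\eqref{eq:near}, and use~\eqref{eq:noise} to pass
to $F$, $F_a$ and $h$:
\begin{align*}
  \nrm{\hat\Gamma_a}&\le e^{1/(2H)}+\tfrac1{2H}\le e^{1/H}, &
  \nrm{\hat\Gamma_aF-F_a}&\le\sqrt e\,\sigma+(5+e)\xi\le3\sigma,\\
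  \nrm{\hat\omega}&\le2b, &
  \nrm{\hat\omega^\top F-h^\top}&\le b\sigma+(4b+1)\xi\le2b\sigma .
\end{align*}
Combining these bounds with~\eqref{eq:span}, for every $|w|\le H$,
\begin{align}
  \nrm{\hat\Gamma_aY^\top x_w-Y^\top x_{wa}}&\le3\sigma b+(e+1)\xi\le4b\sigma,\label{eq:step}\\
  |\hat\omega^\top Y^\top x_w-f(w)|&\le2b^2\sigma+(2b+1)\xi\le3b^2\sigma .\label{eq:read}
\end{align}

\emph{Propagation along a plan.} Define $z_\emptyset=\hat g$ and
$z_{wa}=\hat\Gamma_az_w$. Multiplying out~\eqref{eq:output} shows that the output
model predicts $\hat f(w)=\hat\omega^\top z_w$. Let $\eta_w=\nrm{z_w-Y^\top x_w}$.
Then $\eta_\emptyset\le\xi$, and~\eqref{eq:step} gives
$\eta_{wa}\le e^{1/H}\eta_w+4b\sigma$. Hence
$\eta_w\le e(\xi+4b\sigma H)\le12b\sigma H$ for $|w|\le H$. By~\eqref{eq:read},
\[
  |\hat f(w)-f(w)|\le2b\,\eta_w+3b^2\sigma\le27b^2H\sigma=243\,dH\sigma\le\eps .\qedhere
\]
\end{proof}

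\subsection{Proof of Theorem~\ref{thm:ls}}\label{app:ls}
\begin{proof}
Write $\nrm\cdot_\mu$ for the norm of $L^2(\mu_L)$, and let $\eta\in(0,1/2]$.

\emph{A net.} Let $\ell=\lceil L\log(8/\eta^2)\rceil$ and
$\kappa=\eta/(2(\ell+2)B^2)$. Suppose two $B$-bounded models differ by at most
$\kappa$ in each of $x$, $y$ and the $A_a$. Replacing one factor at a time shows that
their values differ by at most $(\ell+2)B^2\kappa=\eta/2$ on words of length at most
$\ell$. Longer words contribute at most $4e^{-\ell/L}\le\eta^2/2$ to the squared
distance, so the two models are $\eta$-close in $\nrm\cdot_\mu$. Let $\mathcal G$ be a
maximal $\kappa$-separated subset of the model class. A volume comparison gives
$|\mathcal G|\le(1+2B/\kappa)^q$, so $\log|\mathcal G|=O(q\log(BL/\eta))$. For unitary
quantum models use the parameters $(\rho,W,\{U_a\})$ instead. Changing $U_a$ by
$\kappa/2$ changes its conjugation map by at most $\kappa$, so the same bound holds
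with $q=(2K+2)N^2$.

\emph{Regression.} This step is standard. For $f'\in\mathcal G$ and a sample $(u,r)$
let $Z=(f'(u)-r)^2-(f(u)-r)^2$. Then $|Z|\le4$, $\E Z=\nrm{f'-f}_\mu^2$ and
$\E Z^2\le16\,\E Z$. By Bernstein's inequality and a union bound, with probability at
least $1-\delta/2$ the empirical mean of every such $Z$ is within
$\frac12\E Z+O(\log(|\mathcal G|/\delta)/n)$ of $\E Z$. The least-squares fit
$\hat f$ minimises this empirical mean, so
\begin{equation}\label{eq:reg}
  \nrm{\hat f-f}_\mu^2\le3\eta^2+O\Bigl(\frac{q\log(BL/\eta)+\log(1/\delta)}n\Bigr).
\end{equation}

\emph{From random words to all plans.} The function $f-\hat f$ is the value of the
model $(x\oplus\hat x,\ y\oplus(-\hat y),\ \{A_a\oplus\hat A_a\})$. That model has
dimension $2d$ and coherence time at least $L=12K(2d)H^2$. Theorem~\ref{thm:turan}
gives
\[
  \max_{|w|\le H}|\hat f(w)-f(w)|^2\le18d\,\nrm{\hat f-f}_\mu^2 .
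\]
With $\eta^2=\eps^2/(108d)$ and the stated $n$, the right side is at most $\eps^2$.
Finally, some word is longer than $L\log(2n/\delta)$ with probability at most
$\delta/2$, and the learner gives up in that case.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oldp}}
\begin{proof}
Let $\lambda=(c_0\eps/(dB))^4$ and $\Lambda=2d(2+\log(3B^2/\lambda))$. Choose the
universal constant $c_0$ small enough that $18\Lambda\lambda B^2\le\eps^2/32$. Then
$\Lambda=O(d\log(dB/\eps))$, so for large $C$ we have
$L\ge32H^2\Lambda/(\nu_0\eps)$.

\emph{Estimation.} The recorded tuples are independent and identically distributed.
Fit $\hat f_{s,a}(u)$ by least squares over a net of $B$-bounded models with coherence
time at least $L$. The proof of~\eqref{eq:reg} applies with
$q=Kd^2+|\mathcal S|Kd+d$. Let $\hat P$ be the empirical kernel. By a Chernoff bound
each pair $(s,a)$ has at least $n\nu_0/2$ samples, and $n'$ samples estimate a
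distribution on $\mathcal S$ to $\ell_1$ error
$\tilde O(\sqrt{|\mathcal S|/n'})$. For the stated $n$, with probability at least
$1-\delta$,
\begin{equation}\label{eq:est}
  \E\bigl(\hat f_{s,a}(u)-f_{s,a}(u)\bigr)^2\le\frac{\nu_0\eps^2}{288\Lambda},\qquad
  \max_{s,a}\nrm{\hat P(\cdot\mid s,a)-P(\cdot\mid s,a)}_1\le\frac\eps{2H}.
\end{equation}
The expectation is over a fresh behaviour episode, with $u$ its first $t$ actions and
$(s,a)=(s_t,a_t)$. Fix such a fit. From now on $x$, $y_{s,a}$ and $A_a$ denote the
$2d$-dimensional difference model of Appendix~\ref{app:ls}, so that
$y_{s,a}^\top x_u=f_{s,a}(u)-\hat f_{s,a}(u)$.

\emph{One ellipsoid per observable state.} Let $\Xi=xx^\top+\lambda I$,
$\nu(s)=\sum_a\nu(s,a)$, and $C_s=\E[A_u\Xi A_u^\top\mid s_t=s]$. Then
$0\prec C_s\preceq3B^2I$. Given $s_t$, the action $a_t$ and the next state are
independent of $u$. Therefore
\[
  \nu(s')C_{s'}=p\,\mathbf 1\{s'=s_0\}\,\Xi+\gamma\sum_{s,a}\nu(s,a)P(s'\mid s,a)\,A_aC_sA_a^\top,
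\]
and the scalar weights on the right sum to $\nu(s')$. Put
$D_{sas'}=D(A_aC_sA_a^\top\|C_{s'})$. Take the divergence of each matrix on the right
from $C_{s'}$, and sum with these weights over all $s'$. The trace terms cancel,
leaving
\begin{align*}
  &p\,D(\Xi\|C_{s_0})+\gamma\sum_{s,a,s'}\nu(s,a)P(s'\mid s,a)D_{sas'}\\
  &\qquad=p\sum_s\nu(s)\log\frac{\det C_s}{\det\Xi}-2\gamma\sum_{s,a}\nu(s,a)\log|\det A_a|
  \;\le\;p\Lambda .
\end{align*}
The inequality uses $\Xi\succeq\lambda I$ and $\log|\det A_a|\ge-2dp$. All
divergences are non-negative, so Lemma~\ref{lem:div} gives
\[
  \Xi\preceq3\Lambda\,C_{s_0},\qquad
  \sum_{s'}P(s'\mid s,a)D_{sas'}\le\frac{2\Lambda}{L\nu_0}\quad\text{for all }(s,a).
\]

\emph{Any policy stays inside the ellipsoids.} Run an arbitrary policy $\pi$ under
$P$, and let $D_t=D_{s_ta_ts_{t+1}}$. By the Markov and Cauchy--Schwarz inequalities,
\[
  \Pr\Bigl(\sum_{t<H}\sqrt{2D_t}>1\Bigr)\le2H\sum_{t<H}\E D_t
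  \le\frac{4H^2\Lambda}{L\nu_0}\le\frac\eps8 .
\]
Suppose this event does not occur, and let $w$ be the first $t<H$ actions. Chaining
the bounds $A_{a_i}C_{s_i}A_{a_i}^\top\preceq e^{\sqrt{2D_i}}C_{s_{i+1}}$ gives
$x_wx_w^\top\preceq9\Lambda C_{s_t}$. With $(s,a)=(s_t,a_t)$, \eqref{eq:est} then
gives
\[
  (y_{s,a}^\top x_w)^2\le9\Lambda\,y_{s,a}^\top C_sy_{s,a}
  \le9\Lambda\Bigl(\frac{\eps^2}{288\Lambda}+2\lambda B^2\Bigr)\le\frac{\eps^2}{16}.
\]
So replacing $f$ by $\hat f$ changes the value of $\pi$ by at most
$\eps/4+2\cdot\eps/8=\eps/2$. Replacing $P$ by $\hat P$ changes the law of the
trajectory by at most $\eps/2$ in $\ell_1$. Since $|\hat f|\le1$, it changes the value
by at most a further $\eps/2$.
\end{proof}

\begin{remark}[A covering behaviour policy]\label{rem:diam}
Suppose any state can be reached from any other in expected time at most $\Delta$, and
$L\ge2(\Delta+1)$. Consider the policy that repeatedly travels to $s$ and plays $a$.
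Its $i$-th such play occurs at expected time at most $i(\Delta+1)$. By Jensen's
inequality it has $\nu(s,a)\ge p\sum_{i\ge1}\gamma^{i(\Delta+1)}\ge1/(2(\Delta+1))$.
Mix these policies uniformly over $(s,a)$. The discounted occupancy $\nu$ of the
mixture is also that of the stationary policy $\pi_b(a\mid s)=\nu(s,a)/\nu(s)$
\citep[\S6.9]{puterman1994}.
\end{remark}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The construction.}
Take $c=1/(2\cdot10^5)$ and $C=6250$, so that $\ell_0/k\ge H$. Let $2^h$ be the largest
power of two with $2(k+1)2^h\le J$. Then $h\ge1$ and $2^h\ge J/(8k)$. Put
\[
  \theta=\frac{26k}H,\qquad M=(K-3)2^{h-1}\ge\frac{KJ}{64k}.
\]
These choices give $2k\theta\le0.1$ and $\theta^2\ell_0/M\le1/4$.

The space is $\mathbb C^{k+1}\otimes\mathbb C^{2^h}$. Its basis vectors $|j,r\rangle$
carry a \emph{level} $j\in\{0,\dots,k\}$ and a \emph{register} $r\in\{0,1\}^h$, and the
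initial vector is $|0,0^h\rangle$. One action shifts the register bits cyclically, and
one flips the first bit. Together they reach any register value in at most $2h$ steps.
A third action $Z$ multiplies the levels $j\equiv k\pmod2$ by $\mathrm i$. The other
$K-3$ actions are \emph{pulses}.

Independently for $j=1,\dots,k$, draw a phase $\zeta_j$ uniformly from the unit circle.
Also draw a \emph{key} $(r_j,b_j)$, uniformly from the $M$ pairs consisting of a
register value with first bit $j\bmod2$ and a pulse. When the register is $r$, the pulse
$b$ applies
\[
  R_j=\begin{pmatrix}1&0\\0&\zeta_j\end{pmatrix}
      \begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}
\]
to the levels $(j-1,j)$, for each $j$ whose key is $(r,b)$. It does nothing else.
Indices with equal keys have equal parity, so these $R_j$ act on disjoint pairs of
levels. All actions are unitary.

The register is a function of the action word and does not depend on the keys or phases.
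After $t$ steps the state is therefore $\psi_t\otimes|r\rangle$ with
$\psi_t\in\mathbb C^{k+1}$. Let $z(w)$ be the amplitude of $|k,0^h\rangle$ after the word
$w$. Separating real and imaginary parts gives an orthogonal $1$-bounded model with
$f(w)=\operatorname{Re}z(w)$. The same gates give a quantum model with $f(w)=|z(w)|^2$.
Pad either one to size $J$ with coordinates that all actions fix.

\begin{lemma}[A good plan exists]\label{lem:plan}
For all keys and phases, some plan has $f(w)\ge0.6$ in both models.
\end{lemma}
\begin{proof}
Start from a unit vector on level $j-1$, and set the register to $r_j$. Under $Z$ and
$b_j$ the state stays on the levels $(j-1,j)$. Write its amplitudes as $(\alpha,\beta)$,
with $|\alpha|=\cos\chi$, $|\beta|=\sin\chi$ and $\chi\in[0,\pi/2]$. While
$\chi\le\pi/2-2\theta$, apply $Z$ at most three times so that
$\operatorname{Re}(\bar\alpha\beta)\ge|\alpha||\beta|/\sqrt2$, and then apply $b_j$. The
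new first amplitude is $\alpha\cos\theta-\beta\sin\theta$, so the new angle $\chi'$
satisfies
\[
  \cos2\chi'\le\cos2\theta\cos2\chi-\tfrac1{\sqrt2}\sin2\theta\sin2\chi .
\]
Hence
\[
  \cos(2\chi+\theta)-\cos2\chi'\ge(\cos\theta-\cos2\theta)\cos2\chi+(\sqrt2\cos\theta-1)\sin\theta\sin2\chi .
\]
For $\chi\le\pi/4$ both terms on the right are non-negative. For
$\pi/4<\chi\le\pi/2-2\theta$ their sum is at least
$-1.5\,\theta^2+0.4\,\theta\sin4\theta\ge0$, because $\theta\le0.1$. Thus
$\chi'\ge\chi+\theta/2$. After at most $\pi/\theta$ pulses we have
$\chi>\pi/2-2\theta$, and the state is within $2\theta$ of a unit vector on level $j$.

Do this for $j=1,\dots,k$, designing each stage for the unit vector that approximates
the output of the previous one. By unitarity the errors add up to at most
$2k\theta\le0.1$. Finally return the register to $0^h$, and apply $Z$ at most three
times. This gives $\operatorname{Re}z(w)\ge1/\sqrt2-0.1\ge0.6$ and $|z(w)|^2\ge0.81$.
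The length of $w$ is at most $4\pi k/\theta+2h(k+1)+3\le H$.
\end{proof}

The next proof averages over one random phase at a time, a device we borrow from
localisation theory \citep{aizenman1993}.

\begin{lemma}[A fixed word gives almost no signal]\label{lem:hide}
For every fixed word $w$, $\E|z(w)|^2\le(\theta^2|w|/M)^k$, where the expectation is over
keys and phases.
\end{lemma}
\begin{proof}
First fix the keys, and let $n_j$ be the number of steps of $w$ at which $R_j$ is
applied. For $j\le k$ let $\psi^{(j)}_t$ be the evolution with $\zeta_j$ replaced by $0$,
and let $\psi^{(k+1)}_t=\psi_t$. The vector $\psi^{(j)}_t$ vanishes on all levels
$\ge j$ and depends only on $\zeta_1,\dots,\zeta_{j-1}$. Its norm changes only when $R_j$
is applied, and then it decreases. The total loss is
\begin{equation}\label{eq:loss}
  p_j:=1-\nrm{\psi^{(j)}_{|w|}}^2
  =\sin^2\theta\sum_{t:\ R_j\text{ applied at step }t}\bigl|\psi^{(j)}_{t-1}(j-1)\bigr|^2 .
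\end{equation}
In particular $p_1\le\theta^2n_1$.

The vector $\psi^{(j+1)}_t$ is a polynomial in $\zeta_j$ whose constant term is
$\psi^{(j)}_t$. Writing $\E_j$ for the average over $\zeta_j$, we get
$\E_j\psi^{(j+1)}_t=\psi^{(j)}_t$. This mean vanishes on level $j$, so for every
$t\le|w|$,
\[
  \E_j\bigl|\psi^{(j+1)}_t(j)\bigr|^2\le\E_j\nrm{\psi^{(j+1)}_t-\psi^{(j)}_t}^2
  =\E_j\nrm{\psi^{(j+1)}_t}^2-\nrm{\psi^{(j)}_t}^2\le p_j .
\]
For $j<k$, substituting into~\eqref{eq:loss} gives $\E_jp_{j+1}\le\theta^2n_{j+1}p_j$.
For $j=k$ it gives $\E_k|z(w)|^2\le p_k$. Averaging over $\zeta_k,\dots,\zeta_1$ in
turn bounds the mean of $|z(w)|^2$ by $\prod_j\theta^2n_j$.

Finally, $n_j$ depends only on the $j$-th key, and each step matches that key with
probability at most $1/M$. So the $n_j$ are independent and $\E n_j\le|w|/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let rewards be $\pm1$ with mean $f(w)$. In both models $|f(w)|\le|z(w)|$, so
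Lemma~\ref{lem:hide} gives
\begin{equation}\label{eq:small}
  \E|f(w)|\le2^{-k}
\end{equation}
for every fixed word with $|w|\le\ell_0$. Run a learner for $n$ episodes against fair
coin flips. Its words $w_1,\dots,w_n$ and its output $\hat w$ are then independent of the
keys and phases. Couple this run with the true one so that, while they agree, the $i$-th
rewards differ with probability $|f(w_i)|/2$. By~\eqref{eq:small} the runs differ with
probability at most $n2^{-k-1}$. By Lemma~\ref{lem:plan}, a $0.1$-optimal plan has
$f\ge0.1$. In the coin-flip run, $f(\hat w)\ge0.1$ has probability at most
$10\cdot2^{-k}$ by Markov's inequality. Hence $2/3\le n2^{-k-1}+10\cdot2^{-k}$, which
gives $n\ge2^k$ because $k\ge6$.

(b) Let $T=\ell_0/k\ge H$. In the orthogonal model, multiply every $A_a$ by $e^{-1/T}$. In
the quantum model, take a padding vector $|\bot\rangle$ and use the channels
\[
  \rho\mapsto e^{-1/T}U_a\rho U_a^*+(1-e^{-1/T})\Tr(\rho)\,|\bot\rangle\langle\bot| .
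\]
Such a channel is $e^{-1/T}$ times an isometry on traceless Hermitian matrices, and its
remaining eigenvalue is $1$. So both models have coherence time $T$, and $f(w)$ is
multiplied by $e^{-|w|/T}$. Words longer than $\ell_0$ now have $|f(w)|\le e^{-k}$,
so~\eqref{eq:small} holds for all words. The best plan has value at least $0.6/e>0.2$, so
a $0.1$-optimal plan still has $f\ge0.1$. The argument of (a) applies unchanged.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:samples}}
\begin{proof}
\emph{The instance.} Let $S$ be the cyclic shift of coordinates, and let $G$ rotate the
first coordinate plane by $\theta=1/(100N^2)$. Every $O\in SO(N)$ is a product of at most
$N^2/2$ rotations in planes of adjacent coordinates. Each such rotation is within
$\theta$ of some $S^jG^iS^{N-j}$ with $0\le i\le2\pi/\theta$. So some word of length at
most $400N^4$ has a product $O_w$ with $\nrm{O_w-O}\le1/200$.

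Let $W$ be diagonal, with $N/2$ entries $+1$ and $N/2$ entries $-1$. The reward is the
outcome of measuring $W$. Draw independent uniform signs $z=(z_{ij})_{i<j}$. Let $Z$ be
the symmetric matrix with zero diagonal and $Z_{ij}=z_{ij}/\sqrt N$, and let
$\rho_z=(I+\alpha Z)/N$ with $\alpha=16\eps\le1/3$. Then
\[
  f_z(w)=\frac\alpha N\Tr(O_w^\top WO_wZ)=\sum_{i<j}c_{ij}(w)z_{ij},\qquad
  \sum_{i<j}c_{ij}(w)^2\le\frac{2\alpha^2}{N^2},\qquad|f_z(w)|\le\alpha .
\]
Thus $\pm1$ rewards with mean $f_z(w)$ are defined for every $z$. For large $N$ we have
$\nrm Z\le3$ with probability at least $3/4$, since $\nrm Z\to2$ in probability
\citep{furedi1981}. On that event $\rho_z$ is a density matrix.

\emph{A good plan exists.} Suppose $\nrm Z\le3$. Let $\lambda_i$ be the eigenvalues of $Z$
and $\bar\lambda$ a median. Choose $O\in SO(N)$ so that $O^\top WO$ is $+1$ on the upper
half of the eigenvectors and $-1$ on the lower half. Since $\Tr Z=0$ and $\Tr Z^2=N-1$,
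\[
  \frac1N\Tr(O^\top WOZ)=\frac1N\sum_i|\lambda_i-\bar\lambda|
  \ge\frac1{6N}\sum_i(\lambda_i-\bar\lambda)^2\ge\frac{N-1}{6N}\ge\frac17 .
\]
Passing from $O$ to $O_w$ costs at most $1/100$. So the best plan has value at least
$\alpha/8$, and an $\eps$-optimal one has value at least $\alpha/16$. For uniform $z$, the
learner's output $\hat w$ therefore satisfies $f_z(\hat w)\ge\alpha/16$ with probability
at least $1/2$.

\emph{Information.} For a fixed word, Hoeffding's inequality gives
$\Pr(f_z(w)\ge\alpha/16)\le e^{-N^2/1024}$. The data-processing inequality then gives
$I(z;\hat w)\ge N^2/2048-\log2$.

Let $\mathcal D$ be the transcript of $n$ episodes, including the learner's randomness.
Flipping $z_{ij}$ changes the mean reward of $w$ by $2|c_{ij}(w)|$. All means lie in
$[-1/3,1/3]$, so the two reward laws have relative entropy at most $5c_{ij}(w)^2$. By
independence of the signs, convexity and the chain rule,
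\[
  I(z;\hat w)\le I(z;\mathcal D)\le\sum_{i<j}I(z_{ij};\mathcal D\mid z_{-ij})
  \le\sum_{t=1}^n\E\sum_{i<j}5c_{ij}(w_t)^2\le\frac{10n\alpha^2}{N^2}.
\]
Comparing the two bounds gives $n=\Omega(N^4/\eps^2)$.
\end{proof}

\end{document}
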